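# Meeting the Baseline: ReLU Networks that Attain the Discrete Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete modulus of continuity (DMOC) of a data set has been proposed as the baseline for judging the robustness of a neural network. We ask whether a network can meet this baseline, on the whole input space and at all scales at once, and how large it has to be. We show that every vector-valued data set is interpolated by a ReLU network whose Euclidean modulus of continuity lies below the least concave majorant of the DMOC. This one network minimizes the Lipschitz constant and all Hölder seminorms among interpolants. If a fixed factor $1+\varepsilon$ is tolerated, polylogarithmic depth and nearly linear width suffice in any dimension. Exact attainment, in contrast, can be exponentially expensive. We give $2n+1$ data points with coordinates in $\{-5,\dots,5\}$ that force width at least $2^{n/\ell}-1$ at depth $\ell$, and a second data set for which rational weights need exponentially many bits at every depth.

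## 1 Introduction

A Lipschitz constant describes the sensitivity of a network by a single number. Dölz, Multerer and Palma [2026] replace it by a curve, the discrete modulus of continuity (DMOC) studied in [Dölz and Multerer, 2025], and rate a network by how well its curve aligns with that of the data. Both curves are computed from finitely many pairs of sites, whereas robustness concerns all inputs. This raises the question whether the regularity displayed by the data can be achieved by a network away from the data, and at what cost.

Without the restriction to networks, such extension problems are classical. McShane [1934] treats scalar values, and Kirszbraun [1934] treats Lipschitz maps between Euclidean spaces. For Hölder and general concave moduli, see [Grünbaum and Zarantonello, 1968, Minty, 1970]. For scalar networks, Petersen and Zech [2024] interpolate with the optimal $\ell^1$-Lipschitz constant, and Hong and Kratsios [2024] preserve concave moduli on grids, using a width exponential in the dimension. Applying scalar constructions to each of $n_2$ outputs can lose a factor $\sqrt{n_2}$.

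For vector values, the network results known to us concern the Lipschitz constant alone. Piecewise linear Lipschitz extension goes back to Brehm [1981], and Goujon [2026] proves universality of networks with 1-Lipschitz layers. Closest to our work, Murari, Furuya and Schönlieb [2026] rewrite the extension formula of Azagra et al. [2021] as a polyhedral proximal map and approximate it by averaged iterates. Their layers are individually 1-Lipschitz, which ours are not. Their error bound leads to a depth that is polynomial in the number of sites and in the ratio of diameter to separation distance. We control all scales and reduce both dependencies to polylogarithmic ones. We prove the following results.

**Attainability:** A single quadratic program defines a piecewise linear interpolant whose modulus of continuity lies below the least concave majorant of the DMOC. At every scale, it is within a factor two of every other interpolant, and this factor is optimal.

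**Efficiency:** Up to a fixed factor $1+\varepsilon$, the same bound holds for an interpolating network of polylogarithmic depth whose width is nearly linear in the number of sites and the dimensions.

**Lower bounds:** The tolerance cannot be dropped. Finitely many data points can force exponentially many linear pieces, or exponentially many prime denominators, on every interpolant with the optimal Lipschitz constant.

Section 2 contains the constructions and Section 3 the lower bounds. The longest proof is deferred to Appendix A.

## 2 Methodology

### 2.1 Envelope of the DMOC

Let $(x_i,y_i)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, $i=1,\dots,N$, have distinct sites and values that are not all equal. We write $|\cdot|$ for the Euclidean norm, $X_N$ for the set of sites, $q_N:=\min_{i\ne j}|x_i-x_j|$ and $\Delta:=\operatorname{diam}(X_N)/q_N$. The modulus of continuity of $F\colon\mathbb R^{n_1}\to\mathbb R^{n_2}$ and the DMOC of the data are

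$$\omega(F,t):=\sup_{|x-x'|\le t}|F(x)-F(x')|,\qquad \omega_N(t):=\max_{|x_i-x_j|\le t}|y_i-y_j|.$$

For a weight function $\rho$, the associated seminorms are $|F|_\rho:=\sup_{t>0}\omega(F,t)/\rho(t)$ and $|f_N|_{\rho,N}:=\max_{i\ne j}\omega_N(|x_i-x_j|)/\rho(|x_i-x_j|)$. A *network* of depth $\ell$ and width $W$ is a feedforward ReLU network with $\ell$ hidden layers of at most $W$ neurons each.

The DMOC vanishes below $q_N$, so no interpolant satisfies $\omega(F,\cdot)\le\omega_N$. We therefore consider the *envelope* $\overline\omega_N$, the least concave majorant of $\omega_N$ on $[0,\infty)$. It is piecewise linear, and its slope at zero is the Lipschitz constant $L_N$ of the data. We say that $F$ *attains* the DMOC if

$$F(x_i)=y_i\ \text{ for all } i\qquad\text{and}\qquad\omega(F,t)\le\overline\omega_N(t)\ \text{ for all } t\ge0.$$

**Proposition 2.1.** *Every interpolant $F$ satisfies $\overline\omega_N\le2\omega(F,\cdot)$. It attains the DMOC if and only if $|F|_\rho=|f_N|_{\rho,N}$ for all concave nondecreasing $\rho\ge0$ that are positive on $(0,\infty)$.*

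*Proof.* By subadditivity, $\omega_N(s)\le(1+s/t)\,\omega(F,t)$ for $t>0$. The right-hand side is affine in $s$, so it also dominates $\overline\omega_N(s)$. Now set $s=t$.

Clearly $|F|_\rho\ge|f_N|_{\rho,N}$. Since $|f_N|_{\rho,N}\,\rho$ is a concave majorant of $\omega_N$, attainment gives equality. For the converse, take $\rho=\overline\omega_N$. □

No choice of interpolant improves on the factor two. For the data $0\mapsto0$, $1\mapsto1$ and any $t\in(1/2,1)$, an interpolant with a long plateau at height $1/2$ has modulus $1/2$ at $t$. However, every fixed continuous interpolant satisfies $\lim_{t\uparrow1}\omega(F,t)\ge1$.

It is convenient to work with squared distances. Let $\psi$ be the least concave majorant of $s\mapsto\omega_N(\sqrt s)^2$. It is piecewise linear, vanishes at zero and is eventually constant. Hence

$$\psi(s)=\sum_{k=1}^K\beta_k\min\{s,c_k\},\qquad\beta_k>0,\tag{1}$$

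where the $c_k$ are squared distances between sites. The envelope is a minimum of functions $a+bt$ with $a,b\ge0$, and each $(a+b\sqrt s)^2$ is concave in $s$. Consequently,

$$|y_i-y_j|^2\le\psi(|x_i-x_j|^2)\qquad\text{and}\qquad\psi(t^2)\le\overline\omega_N(t)^2.\tag{2}$$

### 2.2 Exact attainment

We introduce one copy $p_k$ of the input for each scale $c_k$. For $w=(y,p_1,\dots,p_K)\in\mathbb R^{n_2}\times(\mathbb R^{n_1})^K$, let

$$\|w\|^2:=|y|^2+\sum_k\beta_k|p_k|^2,\qquad e(x):=(0,x,\dots,x),\qquad z_j:=(y_j,x_j,\dots,x_j).$$

Given a potential $\Phi$, we minimize

$$J_x(w):=\Phi(w)+2\sum_k\beta_k|p_k-x|^2.$$

The next lemma holds for every $\psi$ of the form (1). Its proof compares two inputs by interchanging the copies that belong to scales below their distance.

**Lemma 2.2.** *Let $P\subset\mathbb R^{n_1}$ be nonempty, closed and convex, let $\Phi$ be continuous on $\Omega:=\mathbb R^{n_2}\times P^K$, and let $\theta\in(0,1]$. Assume the following.*

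*(a) The function $J_0-\theta\|\cdot\|^2$ is convex.*

*(b) If $v,v'$ arise from $w,w'\in\Omega$ by interchanging $p_k$ and $p_k'$ for all $k$ in a set $S$, then*
$$\Phi(v)+\Phi(v')\le\Phi(w)+\Phi(w')+2\theta^{-1}\sum_{k\in S}\beta_kc_k.$$

*Then $J_x$ has a unique minimizer $w(x)$ in $\Omega$, and its first block satisfies*
$$|y(x)-y(x')|^2\le\theta^{-2}\psi(|x-x'|^2).$$

*Proof.* As $J_x-J_0$ is affine, (a) yields a unique minimizer and $J_x(v)-J_x(w(x))\ge\theta\|v-w(x)\|^2$ for all $v\in\Omega$. Put $w=w(x)$, $w'=w(x')$, $\delta=x'-x$ and $S=\{k:c_k\le|\delta|^2\}$. Let $v$ be $w$ with the $S$-blocks of $w'$, and let $v'$ be $w'$ with the $S$-blocks of $w$. Then

$$\begin{aligned}2\theta\Big(|y'-y|^2+\sum_{k\notin S}\beta_k|p_k'-p_k|^2\Big)&\le J_x(v')-J_x(w)+J_{x'}(v)-J_{x'}(w')\\&\le2\theta^{-1}\sum_{k\in S}\beta_kc_k+4\sum_{k\notin S}\beta_k\langle p_k'-p_k,\delta\rangle.\end{aligned}$$

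The assertion follows from $4\langle u,\delta\rangle-2\theta|u|^2\le2\theta^{-1}|\delta|^2$. □

**Theorem 2.3.** *For every data set, there is a network that attains the DMOC.*

*Proof.* Let $P:=\operatorname{conv}X_N$. For $p\in P$, let $Q(p)$ be the minimum of $\sum_j\nu_j|x_j|^2$ over all probability vectors $\nu$ with $\sum_j\nu_jx_j=p$. This function is convex and piecewise linear, and $Q(p)\ge|p|^2$ with equality at the sites. Define

$$u_{ik}(p):=\min\big\{|p-x_i|^2,\ c_k+|p|^2-Q(p)\big\},\qquad\Phi(w):=\max_i\Big\{|y-y_i|^2-\sum_k\beta_ku_{ik}(p_k)\Big\}.$$

We verify Lemma 2.2 with $\theta=1$. All quadratic terms cancel in

$$\varphi(w):=J_0(w)-\|w\|^2=\max_i\Big\{|y_i|^2-2\langle y,y_i\rangle+\sum_k\beta_k\max\big\{2\langle p_k,x_i\rangle-|x_i|^2,\ Q(p_k)-c_k\big\}\Big\}.$$

Thus $\varphi$ is convex and piecewise linear, which gives (a).

With $d_k(p):=\min\{0,c_k+|p|^2-Q(p)\}$, we have $0\le u_{ik}-d_k\le c_k$. Hence $\Phi(w)+\sum_k\beta_kd_k(p_k)$ changes by at most $\sum_{k\in S}\beta_kc_k$ when the $S$-blocks are changed. The terms $d_k$ cancel in the interchange, which gives (b). By (2), the map $F(x):=y(x)$ satisfies $\omega(F,\cdot)\le\overline\omega_N$.

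Next, (2) shows that $J_{x_j}(z_j)=\max_i\{|y_i-y_j|^2-\psi(|x_i-x_j|^2)\}=0$. Choosing $i=j$ in the maximum gives $J_{x_j}(w)\ge\|w-z_j\|^2$. Therefore $w(x_j)=z_j$, and $F$ interpolates.

Finally, $w(x)$ minimizes $\varphi(w)+\|w-2e(x)\|^2$ over the polyhedron $\Omega$. The proximal map of a polyhedral convex function is continuous and piecewise linear with finitely many pieces [Rockafellar and Wets, 1998, Proposition 12.30]. Every such map is a network [Arora et al., 2018, Theorem 2.1]. □

As an example, take one-hot labels with smallest cross-class distance $t'$. Then $\overline\omega_N(t)=\sqrt2\min\{t/t',1\}$. On any set of sites containing $X_N$, the DMOC of the network from Theorem 2.3 equals $\sqrt2$ for $t\ge t'$ and is at most $\sqrt2\,t/t'$ otherwise. This holds even for random labels. Overshooting the envelope is therefore not a necessary consequence of overfitting.

**Remark 2.4.** *For $n_2=1$, exact attainment is cheap. The function $g_i(x):=\max\{0,\max_{j\ne i}\langle x-x_i,x_j-x_i\rangle/|x_j-x_i|\}$ is 1-Lipschitz and satisfies $g_i(x_j)=|x_j-x_i|$. As $\overline\omega_N$ is subadditive, McShane's formula $\min_i\{y_i+\overline\omega_N(g_i(x))\}$ attains the DMOC. It is a network of depth $\mathcal O(\log N)$ and width $\mathcal O(N^3)$.*

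### 2.3 Attainment with polylogarithmic depth

Theorem 2.3 gives no useful size bound. A small tolerance changes this.

**Theorem 2.5.** *There is an absolute constant $C$ with the following property. Given a data set and $\varepsilon\in(0,1)$, set $\Gamma:=\varepsilon^{-1}\log(2Nn_1n_2\Delta)$. Then there is a network $F$ of depth at most $C\Gamma^C$ and width at most $C(N+n_1+n_2)\Gamma^C$ such that*

$$F(x_i)=y_i\ \text{ for all } i\qquad\text{and}\qquad\omega(F,t)\le(1+\varepsilon)\,\overline\omega_N(t)\ \text{ for all } t\ge0.$$

Appendix A contains the proof. We smooth the maximum in $\Phi$ by a log-sum-exp, as in [Nesterov, 2005]. With a constant temperature, the bound on the condition number would grow like $\Delta^2$. We instead let the temperature follow the squared distance to the data, measured through $\psi$. This yields a condition number $\mathcal O(\varepsilon^{-4}\log^2N)$ for every geometry.

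The network then unrolls Algorithm 1. Averaging the iterates preserves the Lipschitz constant, as it does for the different iteration of Murari et al. [2026]. A final correction near the sites restores exact interpolation.

**Algorithm 1** Forward pass before the final correction

**Input:** Point $x$, network $\widetilde V\approx\nabla J_0$, step size $\gamma$, integers $T_0<T$.
**Output:** $G(x)$.

1: Set $w^0:=0$
2: **for** $n=0,\dots,T-1$ **do**
3: &emsp; Set $w^{n+1}:=w^n-\gamma\big(\widetilde V(w^n)-4e(x)\big)$
4: **end for**
5: Return the mean of the $y$-blocks of $w^{T_0},\dots,w^{T-1}$

## 3 Lower bounds

### 3.1 Rigidity

A map that attains the DMOC has Lipschitz constant $L_N$, and this is all we use below. Both examples exploit the well-known fact that a 1-Lipschitz map is determined on every simplex whose vertices it maps isometrically. A few points can span exponentially many such simplices.

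**Lemma 3.1.** *Let $|y_i-y_j|=|x_i-x_j|\le d$ for all $i,j\in I$, and let $\varepsilon\in[0,1]$. Assume that $F$ is $(1+\varepsilon)$-Lipschitz on $\operatorname{conv}X_N$ and $|F(x_i)-y_i|\le\varepsilon$ for $i\in I$. Then every probability vector $\lambda$ on $I$ satisfies*

$$\Big|F\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_iy_i\Big|^2\le3(d+1)^2\varepsilon.$$

*Proof.* Denote the two barycenters by $x$ and $y$. Variances depend only on mutual distances, so $\sum_i\lambda_i|y-y_i|^2=\sum_i\lambda_i|x-x_i|^2$. Hence

$$|F(x)-y|^2=\sum_i\lambda_i\big(|F(x)-y_i|^2-|x-x_i|^2\big).$$

Now insert $|F(x)-y_i|\le|x-x_i|+(d+1)\varepsilon$. □

### 3.2 Sawtooth data

Telgarsky [2016] separates depths by prescribing a sawtooth function and counting its oscillations. We use his counting argument, but prescribe only $2n+1$ values. The Lipschitz constraint then produces the $2^n$ pieces.

**Theorem 3.2.** *For $n\ge2$, there are $N=2n+1$ data points with sites and values in $\{-5,\dots,5\}^n$, $L_N=1$ and $\Delta\le12$ such that the following holds. Let $0\le\varepsilon\le12^{-n-2}$. If a network $F$ of depth $\ell$ and width $W$ is $(1+\varepsilon)$-Lipschitz on $\operatorname{conv}X_N$ and satisfies $|F(x_i)-y_i|\le\varepsilon$ for all $i$, then*

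$$(W+1)^\ell\ge2^n.$$

*Proof.* For $s\in\mathbb R^n$, define

$$\begin{aligned}\xi(s)&:=\big(4s_1,\ 5s_2-3|s_1|,\ \dots,\ 5s_n-3|s_{n-1}|\big),\\ \upsilon(s)&:=\big(5|s_1|-3s_2,\ \dots,\ 5|s_{n-1}|-3s_n,\ 4|s_n|\big).\end{aligned}$$

The data are the pairs $(\xi(s),\upsilon(s))$ for $s\in\{0,\pm e_1,\dots,\pm e_n\}$. Since $\xi$ is injective, the sites are distinct integer vectors, and their norms are below $6$. The identity $(5a-3b)^2-(5b-3a)^2=16(a^2-b^2)$ gives

$$|\xi(s)-\xi(s')|^2-|\upsilon(s)-\upsilon(s')|^2=16\sum_{k=1}^n\Big((s_k-s_k')^2-(|s_k|-|s_k'|)^2\Big).$$

This is nonnegative, and it vanishes if $s$ and $s'$ lie in a common closed orthant. In particular, $L_N=1$. Both maps are linear on each orthant, so Lemma 3.1 with $d=12$ yields

$$|F(\xi(s))-\upsilon(s)|\le23\sqrt\varepsilon<2\alpha^n\quad\text{for all }\|s\|_{\ell^1}\le1,\qquad\text{where }\alpha:=3/10.\tag{3}$$

Let $Z(u):=2|u|-1$ on $[-1,1]$, with iterates $Z^k$, and put $s_k(u):=\alpha^kZ^{k-1}(u)$. Then $\|s(u)\|_{\ell^1}<1$ and $5s_{k+1}-3|s_k|=-5\alpha^{k+1}$. Therefore

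$$\xi(s(u))=(4\alpha u,-5\alpha^2,\dots,-5\alpha^n),\qquad\upsilon_n(s(u))=2\alpha^n\big(1+Z^n(u)\big).$$

The input runs along a straight segment, while $Z^n$ takes the values $\pm1$ alternately at $2^n+1$ points. By (3), the last output $F_n$ lies alternately above and below $2\alpha^n$ at these points. It thus has at least $2^n$ affine pieces on the segment. On the other hand, each hidden layer splits each existing piece into at most $W+1$ pieces. □

For these data and any fixed tolerance, Theorem 2.5 gives depth $(\log N)^{\mathcal O(1)}$ and width $N(\log N)^{\mathcal O(1)}$. Exact attainment at the same depth needs width $\exp\big(N/(\log N)^{\mathcal O(1)}\big)$. Exact attainment with polynomial width needs depth at least of order $N/\log N$.

### 3.3 Prime data

Additional depth does not help once the weights have to be written down.

**Theorem 3.3.** *For $r\ge1$, there are $N=6r+2$ data points with $L_N=1$, whose sites and values lie in $\mathbb Z^{3r+1}$ and have entries of absolute value below $2^r$, such that the following holds. If a network of any depth with rational weights interpolates the data and is 1-Lipschitz on $\operatorname{conv}X_N$, then the denominators of its weights have total binary length at least $c\,4^r$. Here, $c>0$ is an absolute constant.*

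*Proof.* Let $n=3r$, and let $\sigma_1,\dots,\sigma_n$ list each of $1,2,4,\dots,2^{r-1}$ three times. In $\mathbb R^{n+1}$ with basis $e_0,\dots,e_n$, put $g:=e_0+\sum_i\sigma_ie_i$ and $v_i:=\sigma_ie_0-e_i$. The data are

$$0\mapsto0,\qquad g\mapsto g,\qquad e_i\mapsto e_i,\qquad v_i\mapsto-v_i,\qquad i=1,\dots,n.$$

We have $\langle g,v_j\rangle=0$ and $\langle e_i,v_j\rangle=-\delta_{ij}$. Hence all distances are preserved, except those between $e_i$ and $v_i$, which decrease.

For $S\subset\{1,\dots,n\}$, consider the simplex with vertices $0$, $g$, the $e_i$ with $i\notin S$, and the $v_i$ with $i\in S$. These $v_i$ form a basis of the orthogonal complement of $U_S:=\operatorname{span}\{g,e_i:1\le i\le n,\ i\notin S\}$, so the simplex is full-dimensional. By Lemma 3.1, the network agrees on it with the linear map that is the identity on $U_S$ and its negative on $U_S^\perp$.

An orthogonal basis of $U_S$ consists of $e_0+\sum_{i\in S}\sigma_ie_i$ and the $e_i$ with $1\le i\le n$, $i\notin S$. In the interior of the simplex, we thus obtain

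$$\frac{\partial F_0}{\partial x_0}=\frac{2}{1+\sum_{i\in S}\sigma_i^2}-1.$$

By expansion in base four, the denominator takes every value in $\{1,\dots,4^r\}$ as $S$ varies.

On some open subset of each simplex, the activation pattern is constant. There, the derivative is a sum of products of weights. Hence every odd prime up to $4^r$ divides the denominator of some weight. By Chebyshev's estimate, the product of these primes is at least $2^{c4^r}$. □

## 4 Conclusion

The envelope of the DMOC is a baseline that networks can meet on the whole input space. Meeting it within a fixed relative tolerance takes nearly linear width and polylogarithmic depth. Meeting it exactly is cheap for one output, but can take exponential width or exponentially many bits for many outputs. This suggests that a regularizer based on the DMOC should allow a relative margin.

Two limitations remain. First, the networks in Theorem 2.5 are constructed rather than trained, and we have not optimized the exponent $C$. Second, our lower bounds leave open whether exact attainment is possible in polynomial size when both arbitrary depth and arbitrary real weights are allowed.

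## Appendix A: Technical Proofs

**Proof of Theorem 2.5.** The letter $C$ denotes absolute constants that may change from line to line. It suffices to obtain the factor $1+C\varepsilon$ for sufficiently small $\varepsilon$.

*Step 1: Normalization.* After translating and scaling, we have $x_1=0$, $y_1=0$, $q_N=1$ and $\sum_k\beta_k=1$. Round each $c_k$ up to a power of $1+\varepsilon$ and merge equal terms, so that $K\le C\Gamma$ and $1\le c_k\le2\Delta^2$. Then add $\varepsilon/(2K\Delta^2)$ to each $\beta_k$. Since $\psi(s)\ge\min\{s,1\}$, these changes increase $\psi$ by a factor of at most $1+2\varepsilon$.

Rescale the values and $\psi$ to restore $\sum_k\beta_k=1$. Finally, multiply the values by $1-\varepsilon$, which we undo in the output layer. We may thus assume

$$\sum_k\beta_k=1,\qquad\beta_k\ge\frac{\varepsilon}{4K\Delta^2},\qquad|y_i-y_j|^2\le(1-\varepsilon)^2\psi(|x_i-x_j|^2),$$

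and we have to interpolate with $\omega(F,t)^2\le(1+C\varepsilon)\psi(t^2)$. Note that $\psi(s)=s$ for $s\le1$, that $|x_i|,|y_i|\le\Delta$, and that $\|e(x)\|=|x|$. Gradients and Hessians refer to the inner product of $\|\cdot\|$.

*Step 2: A smooth potential.* The function

$$m(s):=\varepsilon\log(1+e^{1/\varepsilon})-\varepsilon\log(1+e^{(1-s)/\varepsilon})$$

is concave with $0<m'<1$. For $s\ge0$, it satisfies

$$(1-\varepsilon)\min\{s,1\}\le m(s)\le\min\{s,1+\varepsilon\},\qquad sm'(s)\le m(s),\qquad s|m''(s)|\le2/\varepsilon.$$

Define

$$a_i(w):=|y-y_i|^2,\qquad b_i(w):=\sum_k\beta_kc_k\,m\big(|p_k-x_i|^2/c_k\big),$$

and put $h_i:=a_i-b_i$ and $r_i:=1+a_i+b_i$. The properties of $m$ give

$$\|\nabla h_i\|^2=\|\nabla r_i\|^2\le4r_i,\qquad-\tfrac8\varepsilon I\preceq\nabla^2b_i\preceq2I,\qquad a_i(z_j)\le(1-\varepsilon)b_i(z_j).\tag{4}$$

With $\kappa:=1+\log N$ and $\eta:=\varepsilon^2/\kappa^2$, set

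$$\varrho:=\Big(\sum_ir_i^{-\kappa}\Big)^{-1/\kappa},\qquad\tau:=\eta\varrho,\qquad\Phi:=\tau\log\sum_ie^{h_i/\tau},$$

and take $P=\mathbb R^{n_1}$. Then $\frac13\min_ir_i\le\varrho\le\min_ir_i$. Both $\lambda_i:=e^{(h_i-\Phi)/\tau}$ and $\mu_i:=(\varrho/r_i)^\kappa$ are probability vectors, and

$$\frac{\partial\Phi}{\partial h_i}=\lambda_i,\qquad\frac{\partial\Phi}{\partial\tau}=H:=-\sum_i\lambda_i\log\lambda_i\in[0,\kappa],\qquad\frac{\partial\varrho}{\partial r_i}=\mu_i\frac{\varrho}{r_i}\in[0,\mu_i].\tag{5}$$

*Step 3: Conditioning.* We claim that

$$(2-C\varepsilon)I\preceq\nabla^2J_x\preceq\Lambda I,\qquad\Lambda:=C\kappa^2\varepsilon^{-4}.\tag{6}$$

Differentiating twice gives

$$\nabla^2\Phi=\sum_i\lambda_i\nabla^2h_i+\underbrace{H\,\nabla^2\tau}_{=:(\spadesuit)}+\underbrace{\tau^{-1}\operatorname{Cov}_\lambda\big(\nabla h_i-(\log\lambda_i)\nabla\tau\big)}_{=:(\clubsuit)\succeq0}.$$

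By (4), the first sum and the Hessian of $2\sum_k\beta_k|p_k-x|^2$ together lie between $2I$ and $C\varepsilon^{-1}I$.

For $(\spadesuit)$, put $g_i:=\nabla\log r_i$, so that $\|g_i\|^2\le4/\varrho$. We have $\nabla\log\varrho=\sum_i\mu_ig_i$ and

$$\nabla^2\log\varrho=\sum_i\mu_i\big(r_i^{-1}\nabla^2r_i-g_i\otimes g_i\big)-\kappa\operatorname{Cov}_\mu(g_i).$$

Hence $\|\nabla\varrho\|^2\le4\varrho$ and $\|\nabla^2\varrho\|\le C(\varepsilon^{-1}+\kappa)$. This gives $\|(\spadesuit)\|\le C\eta\kappa(\varepsilon^{-1}+\kappa)\le C\varepsilon$.

For $(\clubsuit)$, we first show that $\lambda$ is concentrated on nearby data. Fix $w$, let $j$ minimize $r_j(w)$, and write $r:=r_j(w)\le3\varrho$. The function $t\mapsto\sqrt{m(t^2)}$ is nondecreasing, and its quotient by $t$ is nonincreasing, so it is subadditive. Minkowski's inequality therefore yields $\sqrt{b_i(z_j)}\le\sqrt{b_i(w)}+\sqrt{b_j(w)}$. With (4), we obtain

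$$\sqrt{a_i(w)}\le\sqrt{a_j(w)}+\sqrt{a_i(z_j)}\le\sqrt{(1-\varepsilon)b_i(w)}+2\sqrt r.$$

Squaring and using Young's inequality gives $h_i\le-\frac\varepsilon2b_i+12r/\varepsilon$. On the other hand,

$$\sum_i\lambda_ih_i=\Phi-\tau H\ge h_j-\tau\kappa\ge-2r.$$

It follows that $\sum_i\lambda_ib_i\le28r/\varepsilon^2$, and hence $\sum_i\lambda_ir_i\le C\varrho/\varepsilon^2$. Treating $\lambda_i\ge N^{-2}$ and $\lambda_i<N^{-2}$ separately shows $\sum_i\lambda_i\log^2\lambda_i\le C\kappa^2$. Since $\|\nabla\tau\|^2\le4\eta\tau$, we conclude

$$\|(\clubsuit)\|\le8\tau^{-1}\sum_i\lambda_ir_i+C\eta\kappa^2\le C\kappa^2\varepsilon^{-4}.$$

This proves (6).

*Step 4: The minimizer.* Changing the $S$-blocks changes each $h_i$ and $r_i$ by at most $(1+\varepsilon)\sum_{k\in S}\beta_kc_k$. By (5), it changes $\Phi$ by at most $1+\eta\kappa$ times this amount. Together with (6), Lemma 2.2 applies with $\theta=1-C\varepsilon$ and yields

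$$|y(x)-y(x')|^2\le(1+C\varepsilon)\,\psi(|x-x'|^2).\tag{7}$$

At $z_j$, all $h_i$ are nonpositive and $\varrho\le1$, so $J_{x_j}(z_j)\le\eta\kappa\le\varepsilon^2$. Moreover, $\Phi\ge h_j$ and $m(s)\le s$ imply $J_{x_j}(w)\ge\|w-z_j\|^2$. Hence

$$\|w(x_j)-z_j\|\le\varepsilon.\tag{8}$$

Let $V:=\nabla J_0$, so that $V(w(x))=4e(x)$. By (6), we have $\|w(x)-w(0)\|\le4|x|$. Since $z_1=0$, it follows that $\|w(x)\|\le R:=5\Delta\sqrt{n_1}$ on the cube $D:=[-\Delta,\Delta]^{n_1}$.

*Step 5: A network for the gradient.* We say that $\tilde f$ *emulates* $f$ on a convex set with error $\delta\le1$ if $\tilde f-f$ is bounded by $\delta$ and $\delta$-Lipschitz there. Emulations can be composed. Indeed, let $f$, $g$ and $Dg$ be $M$-Lipschitz with $M\ge1$, and let $f$ and $g$ be emulated with error $\delta$, the latter on a convex set containing the ranges of $f$ and $\tilde f$. The splitting

$$\tilde g\circ\tilde f-g\circ f=(\tilde g-g)\circ\tilde f+(g\circ\tilde f-g\circ f)$$

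and the chain rule show that $\tilde g\circ\tilde f$ emulates $g\circ f$ with error $4M^2\delta$.

Put $B:=2Nn_1n_2\Delta/\varepsilon$, so that $\log B\le2\Gamma$. For each fixed $A\ge1$, the following functions are emulated with error $B^{-A}$ by networks of depth and width $(\log B)^{\mathcal O(1)}$.

- *The product on $[-B^A,B^A]^2$.* The piecewise linear interpolant of $s^2$ on $[0,1]$ with mesh size $2^{-j}$ is a network of depth $\mathcal O(j)$ and constant width [Yarotsky, 2017]. It emulates $s^2$ with error $2^{-j}$, compare [Gühring et al., 2020]. Rescale and polarize.
- *The exponential on $(-\infty,2]$.* Replace $s$ by $\max\{s,-(A+1)\log B\}$ and evaluate a Taylor polynomial of degree $\mathcal O(\log B)$ by Horner's scheme. The chain of products amplifies errors by at most $\exp((\log B)^{\mathcal O(1)})$, which the choice of $j$ compensates.
- *The logarithm on $[1/2,B^A]$.* On $[1,2]$, use the Taylor polynomial at $3/2$. For $1/2\le s\le2^J$, use $\log(2s)=\sum_{j=-1}^{J-1}\log\min\{2,\max\{1,2^{-j}s\}\}$.

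The maximum of $N$ numbers is a network of depth $\mathcal O(\log N)$ and width $\mathcal O(N)$. Hence

$$\operatorname{LSE}(u):=\log\sum_ie^{u_i}=\max_ju_j+\log\sum_ie^{u_i-\max_ju_j}$$

is emulated on all of $\mathbb R^N$, with an additional factor $N$ in the width.

Let $s_{ik}:=|p_k-x_i|^2/c_k$ and $\zeta_i:=\eta H(\varrho/r_i)^{\kappa+1}$. By (5), the blocks of $V$ are

$$V_y=2\sum_i(\lambda_i+\zeta_i)(y-y_i),\qquad V_k=4p_k+2\sum_i(\zeta_i-\lambda_i)\,m'(s_{ik})\,(p_k-x_i).$$

These are obtained in a bounded number of stages, each consisting of affine maps and parallel copies of the functions above. Namely, $m$ is an affine function of a two-term LSE, and

$$m'(s)=e^{-\operatorname{LSE}(0,(s-1)/\varepsilon)},\qquad\log\varrho=-\kappa^{-1}\operatorname{LSE}\big((-\kappa\log r_i)_i\big),\qquad u_i:=h_i/\tau=\eta^{-1}h_ie^{-\log\varrho},$$

$$\lambda_i=e^{u_i-\operatorname{LSE}(u)},\qquad H=\operatorname{LSE}(u)-\sum_i\lambda_iu_i,\qquad\zeta_i=\eta He^{(\kappa+1)(\log\varrho-\log r_i)}.$$

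We expand the squared distances and collect the coefficients of $y$ and $p_k$ before multiplying. Each stage then has only $\mathcal O(K(N+n_1)+n_2)$ scalar inputs and outputs.

For $\|w\|\le2R$, all intermediate values are bounded by $B^C$. The arguments of the logarithms are at least one, and those of the exponentials outside LSE are at most one. On a box around these values, each stage has first and second derivatives bounded by $B^C$. By Step 1, $\|\cdot\|$ and the unweighted norm differ by a factor of at most $B^C$. Taking a large absolute constant $A$, we obtain a network $\widetilde V$ that emulates $V$ on $\{\|w\|\le2R\}$ with error $\varepsilon$ with respect to $\|\cdot\|$. Its depth is at most $C\Gamma^C$ and its width at most $C(N+n_1+n_2)\Gamma^C$.

*Step 6: Unrolling.* For $x\in D$, run Algorithm 1 with

$$\gamma:=\varepsilon/\Lambda^2,\qquad T_0:=\lceil\gamma^{-1}\log(R/\varepsilon)\rceil,\qquad T:=\lceil T_0/\varepsilon\rceil\le C\Gamma^C.$$

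As long as $\|w^n\|\le2R$, estimate (6) gives

$$\|w^{n+1}-w(x)\|\le(1-\gamma)\|w^n-w(x)\|+\gamma\varepsilon.$$

By induction, $\|w^n-w(x)\|\le R$ for all $n$, so the iterates stay in the ball. For $n\ge T_0$, the distance is at most $2\varepsilon$. Hence

$$|G(x)-y(x)|\le2\varepsilon.\tag{9}$$

Now consider two inputs in $D$ with difference $\delta$. Let $d^n$ be the difference of their iterates, with first block $d_y^n$, and write $d^{n+1}=d^n-\gamma g^n$. By (6) and the emulation bound,

$$\langle d^n,g^n\rangle\ge(2-C\varepsilon)\|d^n\|^2-4\langle d^n,e(\delta)\rangle,\qquad\gamma\|g^n\|^2\le C\varepsilon\big(\|d^n\|^2+|\delta|^2\big).$$

The first block of $e(\delta)$ vanishes. Completing the square in the other blocks therefore yields

$$\frac{\|d^n\|^2-\|d^{n+1}\|^2}{2\gamma}=\langle d^n,g^n\rangle-\frac\gamma2\|g^n\|^2\ge(2-C\varepsilon)|d_y^n|^2-(2+C\varepsilon)|\delta|^2.$$

Since $d^0=0$, summation gives $\sum_{n<T}|d_y^n|^2\le(1+C\varepsilon)T|\delta|^2$. As $T-T_0\ge(1-\varepsilon)T$, Jensen's inequality shows that $G$ is $(1+C\varepsilon)$-Lipschitz on $D$.

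We use this bound for $|x-x'|\le1$, and (7) together with (9) for $|x-x'|\ge1$. In both cases,

$$|G(x)-G(x')|^2\le(1+C\varepsilon)\,\psi(|x-x'|^2),\qquad x,x'\in D.\tag{10}$$

*Step 7: Correction.* Emulate $|x|^2$ on $D$ with error $1/100$. Adding affine terms gives emulations $f_j$ of $|x-x_j|^2$ with the same error. Put $\chi_j:=\min\{1,\max\{0,2-10f_j\}\}$. Then $\chi_j(x_j)=1$, and $\chi_j$ is 11-Lipschitz and supported in the open ball of radius $1/2$ about $x_j$. These balls are disjoint. Hence

$$F:=G+\sum_j\big(y_j-G(x_j)\big)\chi_j$$

interpolates the data. By (8) and (9), the coefficients have norm at most $3\varepsilon$. The modulus of the correction on $D$ is thus at most $33\varepsilon\min\{t,1\}\le33\varepsilon\sqrt{\psi(t^2)}$, and (10) remains valid for $F$.

Finally, we precede $F$ by the coordinatewise projection onto $D$, which is a 1-Lipschitz network that fixes the sites. The resulting network consists of $T$ copies of $\widetilde V$ in series, the $N$ corrections, and channels carrying $x$, $w^n$ and the running sum. It has the asserted depth and width, and (2) completes the proof. □
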